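\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Association between Bayesian neural network units\\ beyond elliptical priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The units of a finite-width Bayesian neural network are dependent under the prior. For elliptical weights, the sign of this dependence is known for two units of one layer at one input. We prove the same sign rule for all symmetric unimodal priors, at every depth and width, for a class of activations that contains ReLU and tanh. No moments are needed, and random scales may be shared between units and layers. The rule follows from a stronger property: the magnitudes of all units of all layers are positively associated. Conversely, no other law can be added to this class of priors, and our condition on a continuous activation is necessary for association. For ReLU with non-negative inputs, and for tanh with Gaussian scale mixtures, the rule also holds between different inputs.
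\end{abstract}

\section{Introduction}

A network with layer widths $H_1,\dots,H_L$ and Borel activation $\phi$ maps a deterministic input $x\in\R^{H_0}$ to the pre-activations and post-activations
\begin{equation}\label{eq:net}
g_j^{(\ell)}=\sum_{i=0}^{H_{\ell-1}}W_{ij}^{(\ell)}h_i^{(\ell-1)},\qquad
h_j^{(\ell)}=\phi\bigl(g_j^{(\ell)}\bigr),\qquad 1\le j\le H_\ell,\quad 1\le\ell\le L.
\end{equation}
Here $h_i^{(0)}=x_i$ for $i\ge1$, and $h_0^{(\ell)}=1$ for all $\ell$. The parameters $W_{ij}^{(\ell)}$ are drawn from a prior. Those with $i\ge1$ are the weights. Those with $i=0$ are the biases, which may be zero.

Under the usual independent priors, the units of a layer tend to independent Gaussian processes as the widths grow \citep{neal,matthews}. At finite width, the dependence between two distinct pre-activations $g,\tilde g$ of layer $\ell$ is described by
\[
\Delta^{(\ell)}(z_1,z_2)=\PP(g\ge z_1,\tilde g\ge z_2)-\PP(g\ge z_1)\,\PP(\tilde g\ge z_2).
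\]
Put $s(z)=1$ for $z>0$ and $s(z)=-1$ for $z\le0$. We say that the pair obeys the \emph{sign rule} if
\begin{equation}\label{eq:sign}
s(z_1)\,s(z_2)\,\Delta^{(\ell)}(z_1,z_2)\ge0\qquad\text{for all }z_1,z_2\in\R.
\end{equation}
\citet{vag} proved this rule when the weight vectors of the two units are independent copies of a centered elliptical vector. Both units then depend on the previous layer through the same norm, so the problem is one-dimensional. This reduction is not available for independent Laplace or Student weights \citep{fortuin}, for uniform weights, or for two different inputs. To our knowledge, theirs is still the most general result on~\eqref{eq:sign}.

This note replaces the norm by the coordinatewise order on the magnitudes of the units. Section~\ref{sec:dep} proves association of the whole network, treats several inputs, and characterizes the admissible priors and activations. Section~\ref{sec:ex} gives explicit networks in which the rule fails.

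\section{Dependence properties}\label{sec:dep}

A random vector $X$ is \emph{associated} if $\Cov(F(X),G(X))\ge0$ for all bounded Borel functions $F,G$ that are non-decreasing in each coordinate \citep{epw}. A law on $\R$ is \emph{symmetric unimodal} if it is a mixture of the point mass at $0$ and of an even density that is non-increasing on $(0,\infty)$. A set of layers has a \emph{unimodal prior} if its parameters can be written as
\begin{equation}\label{eq:prior}
W_{ij}^{(\ell)}=\tau_{ij}^{(\ell)}V_{ij}^{(\ell)},
\end{equation}
where the $V_{ij}^{(\ell)}$ are independent and symmetric unimodal, and the vector $\tau$ of all scales is non-negative, associated and independent of the $V_{ij}^{(\ell)}$. Every parameter may have its own law.

Deterministic scales give Gaussian, Laplace, Student, stable, uniform and spike-and-slab priors. The scales may also be products of independent non-negative variables, shared in any way. This covers dropout, the horseshoe prior of \citet{ghosh} and the dependent weights of \citet{lee}. In these examples the weight vectors of distinct units need not be independent.

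We call layer $k$ \emph{elliptical} if its columns $W_j=(W_{ij}^{(k)})_i$ are independent of each other and of the earlier layers, and are centered elliptical with a common positive semi-definite scatter matrix $\Sigma$. This means that there are symmetric variables $\xi_j$ such that $u^\top W_j$ has the law of $(u^\top\Sigma u)^{1/2}\xi_j$ for every $u$.

Finally, set $\phi_0(t)=\min\{|\phi(t)|,|\phi(-t)|\}$ and $\phi_1(t)=\max\{|\phi(t)|,|\phi(-t)|\}$. Our condition on the activation is
\begin{equation}\label{eq:M}\tag{M}
\phi_0\text{ and }\phi_1\text{ are non-decreasing on }[0,\infty).
\end{equation}
It holds for every non-decreasing $\phi$ with $\phi(0)=0$, such as ReLU, leaky ReLU, ELU and tanh. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Association of hidden units]\label{thm:main}
Consider the network~\eqref{eq:net} and let $0\le k\le L$. If $k\ge1$, assume that layer $k$ is elliptical. If $k<L$, assume~\eqref{eq:M}, and assume that the parameters of layers $k+1,\dots,L$ have a unimodal prior and are independent of those of the first $k$ layers.
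\begin{enumerate}
\item[(i)] The vector of all $|g_j^{(\ell)}|$ with $\max(k,1)\le\ell\le L$ and $1\le j\le H_\ell$ is associated. Under~\eqref{eq:M}, it remains associated when the corresponding $|h_j^{(\ell)}|$ are appended.
\item[(ii)] In each of these layers, any two distinct units obey the sign rule~\eqref{eq:sign}.
\item[(iii)] Suppose that $k=0$, the scales are deterministic, every weight has unbounded support, $x\ne0$, and $\phi_1$ is strictly increasing on $[0,\infty)$. Then~\eqref{eq:sign} is strict whenever $\ell\ge2$ and $z_1z_2\ne0$.
\end{enumerate}
\end{theorem}

The case $k=L$ allows any activation and contains the sign rule of \citet{vag}. The case $k=0$ uses no ellipticity at all.

\begin{remark}
The statement in \citet{vag} allows ``possibly different'' elliptical laws, but its proof uses jointly elliptical columns with one scatter matrix. Section~\ref{sec:ex} shows that neither elliptical marginals nor different scatter matrices would suffice. Our convention $s(0)=-1$ agrees with the computation on the axes in their appendix. By Lemma~\ref{lem:sign}, $\Delta^{(\ell)}(0,\cdot)=0$ whenever $\PP(g=0)=0$.
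\end{remark}

We next evaluate one random network at several inputs, and write $g_j^{(\ell)}(x)$.

\begin{theorem}[Dependence between inputs]\label{thm:inputs}
Let the whole network have a unimodal prior. Let $x^1,\dots,x^m$ be inputs, not necessarily distinct. Assume one of the following.
\begin{enumerate}
\item[(R)] $\phi$ is non-decreasing and vanishes on $(-\infty,0]$. Either all inputs have non-negative coordinates, or the first layer has independent Gaussian parameters and $\Cov(g_j^{(1)}(x^a),g_j^{(1)}(x^b))\ge0$ for all $j,a,b$. Set $T(x)=(\max\{g_j^{(\ell)}(x),0\})_{j,\ell}$.
\item[(E)] $|\phi|$ is even and non-decreasing on $[0,\infty)$, and the $V_{ij}^{(\ell)}$ are Gaussian. The inputs are arbitrary. Set $T(x)=(|g_j^{(\ell)}(x)|)_{j,\ell}$.
\end{enumerate}
In the Gaussian alternative of (R), the first-layer scales are taken deterministic. Then, for all bounded, non-negative, coordinatewise non-increasing Borel functions $F_1,\dots,F_m$,
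\begin{equation}\label{eq:prod}
\E\prod_{a=1}^mF_a(T(x^a))\ge\prod_{a=1}^m\E F_a(T(x^a)).
\end{equation}
Under (R), this also holds if all $F_a$ are non-decreasing instead. In both cases, $g_j^{(\ell)}(x^a)$ and $g_{j'}^{(\ell)}(x^b)$ obey the sign rule for all $\ell,a,b$ and all $j\ne j'$.
\end{theorem}

Case (E) includes tanh networks with Laplace, Student or horseshoe priors, since the mixing variable of a Gaussian scale mixture can be placed in $\tau$. The next two theorems are converses to Theorem~\ref{thm:main}.

\begin{theorem}[Characterization of priors]\label{thm:priors}
Let $\mathcal P$ be a set of laws on $\R$ that is closed under scaling by non-negative constants and contains a centered, non-degenerate law with a finite fourth moment. The following are equivalent.
\begin{enumerate}
\item[(a)] Every law in $\mathcal P$ is symmetric unimodal.
\item[(b)] The sign rule holds, at a single input, in every ReLU network with independent parameters in which each layer has one weight law and one bias law, both in $\mathcal P$.
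\item[(c)] The sign rule holds, at a single input, in every bias-free tanh network whose weights are independent with laws in $\mathcal P$.
\end{enumerate}
\end{theorem}

In particular, suppose that all parameters are independent rescaled copies of one centered law with a finite fourth moment. Then the sign rule holds for all ReLU architectures and scales if and only if this law is symmetric unimodal.

\begin{theorem}[Characterization of activations]\label{thm:act}
Let $\phi$ be continuous. The vector $(|h_j^{(\ell)}|)_{j,\ell}$ is associated in every network with independent symmetric unimodal parameters if and only if $\phi$ satisfies~\eqref{eq:M}.
\end{theorem}

\subsection{Corollaries}

The inequality of \citet{sidak} gives simultaneous bands for Gaussian processes. It holds without any error term for the following finite networks.

\begin{corollary}\label{cor:sidak}
Under the assumptions of Theorem~\ref{thm:inputs}, suppose that the $V_{ij}^{(L)}$ are Gaussian. Then, for all $j$ and all $t_1,\dots,t_m\ge0$,
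\[
\PP\bigl(|g_j^{(L)}(x^a)|\le t_a\text{ for all }a\bigr)\ge\prod_{a=1}^m\PP\bigl(|g_j^{(L)}(x^a)|\le t_a\bigr).
\]
\end{corollary}

The simulations of \citet{vag} suggest that width and depth act on the dependence in opposite ways. Once the sign of $\Delta^{(\ell)}$ is known, this can be proved for the norm
\[
D_\ell=\iint_{\R^2}|z_1z_2|\,|\Delta^{(\ell)}(z_1,z_2)|\dd z_1\dd z_2 .
\]

\begin{corollary}\label{cor:size}
Consider a bias-free ReLU network with $x\neq0$ and $H_1,\dots,H_L\ge2$. Let the weights be independent copies of a symmetric unimodal variable with finite kurtosis $\kappa$, rescaled in each layer so that the pre-activations have variance one. Then $D_\ell$ is strictly increasing in $\ell$ and strictly decreasing in each of $H_1,\dots,H_{\ell-1}$. Moreover,
\[
\prod_{k<\ell}\Bigl(1+\frac{2\min(\kappa,3)-1}{H_k}\Bigr)\le1+4D_\ell\le\prod_{k<\ell}\Bigl(1+\frac{2\max(\kappa,3)-1}{H_k}\Bigr).
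\]
\end{corollary}

\section{Examples}\label{sec:ex}

The examples below are computed analytically. Throughout the paper, $Z,\tilde Z,Z_0,Z_1,\dots$ are independent standard Gaussian variables with distribution function $\Phi$. We use Hoeffding's identity
\begin{equation}\label{eq:hoef}
\Cov(f(g),\tilde f(\tilde g))=\iint f'(z_1)\tilde f'(z_2)\,\Delta^{(\ell)}(z_1,z_2)\dd z_1\dd z_2 .
\end{equation}
By Fubini's theorem, it holds when $f',\tilde f'$ are continuous with compact support, and also for $f(z)=\tilde f(z)=z^2$ when fourth moments are finite. In the latter case the sign rule gives
\begin{equation}\label{eq:squares}
\Cov(g^2,\tilde g^2)=4D_\ell\ge0 .
\end{equation}

\paragraph{A prior that is not unimodal.}
Take ReLU, no biases, $x=1$, an even width $H_1=n$, and independent weights uniform on $\{-1,1\}$. Let $p_r=\binom{2r}{r}4^{-r}$, which decreases strictly in $r$. In layer $2$, each summand of $g$ has the law of the average of two independent signs, so $\PP(g=0)=p_n$. The event $\{\tilde g\ge n\}$ has probability $4^{-n}$ and forces all $h_i^{(1)}=1$. Given this event, $g=0$ with probability $p_{n/2}$. Hence
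\[
\Delta^{(2)}(1,n)=\tfrac12\,4^{-n}(p_n-p_{n/2})<0 .
\]

\paragraph{The sigmoid.}
The function $\phi(t)=1/(1+e^{-t})$ violates~\eqref{eq:M}. Consider the three-layer Gaussian network
\[
R=\phi(Z_0),\qquad g=Z_3\,\phi(\varepsilon Z_1R),\qquad\tilde g=Z_4\,\phi(\varepsilon Z_2R).
\]
For $z>0$, the function $\Psi_z(t)=1-\Phi(z/\phi(t))$ has bounded derivatives, and $\Psi_z''(0)=z(2z^2-1)\Phi'(2z)$. Uniformly in $R$, we have $\PP(g\ge z\mid R)=\Psi_z(0)+\frac12\varepsilon^2R^2\Psi_z''(0)+O(\varepsilon^4)$. The two units are independent given $R$, so
\[
\Delta^{(3)}(z_1,z_2)=\tfrac14\varepsilon^4\Var(R^2)\,\Psi_{z_1}''(0)\,\Psi_{z_2}''(0)+O(\varepsilon^6).
\]
This is negative for $0<z_1<2^{-1/2}<z_2$ and small $\varepsilon$. The two last-layer columns are elliptical, with different scatter matrices.

\paragraph{Two inputs.}
Let the first-layer units be i.i.d., and let the second layer have independent centered Gaussian parameters with weight variance $\sigma^2>0$. With $G=g_1^{(1)}(x)$ and $G'=g_1^{(1)}(x')$,
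\[
\Cov\bigl(g_1^{(2)}(x)^2,g_2^{(2)}(x')^2\bigr)=\sigma^4H_1\Cov\bigl(\phi(G)^2,\phi(G')^2\bigr).
\]
For ReLU and a centered Gaussian first layer with $\Cov(G,G')<0$, this is negative, because $\E[\phi(G')^2\mid G]$ is non-increasing and non-constant. So the sign rule fails by~\eqref{eq:squares}, and for such networks the covariance condition in (R) is necessary.

Now take $\phi(t)=t$, $x=(1,1)$, $x'=(1,-1)$, and a bias-free first layer with symmetric i.i.d.\ weights of variance one and kurtosis $\kappa$. Then $\Cov(G^2,G'^2)=2(\kappa-3)$, which is negative for uniform weights. Thus (E) does not extend to all unimodal priors.

\section{Discussion}

Under~\eqref{eq:M}, the sign rule comes from symmetry and unimodality of the prior, and it is the two-unit case of a correlation inequality for the entire network. We do not know the exact class of priors for ReLU networks without biases. Nor do we settle activations outside~\eqref{eq:M}, such as GELU, under i.i.d.\ non-elliptical weights.

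\paragraph{Finite-width corrections.}
For Gaussian weights, \citet{vvma} showed that powers of two units of a layer have non-negative covariance, and \citet{ryh} computed the interaction between units perturbatively in $1/H$, where $H$ is the width. \citet{nica} approximate the joint law at several inputs with total variation error $O(H^{-2})$. For general i.i.d.\ weights with enough moments, \citet{celli} proves a Gaussian approximation with error $O(H^{-1/2})$. These approximations have additive errors, so they do not determine the sign of $\Delta^{(\ell)}$ at all thresholds for any fixed width. Fourth-moment recursions like the one behind Corollary~\ref{cor:size} are standard \citep{hr}. The sign rule is what turns them into a norm of $\Delta^{(\ell)}$.

\paragraph{Correlation inequalities.}
Our tools are classical. The monotonicity in Lemma~\ref{lem:peak} goes back to \citet{birnbaum} and \citet{anderson}. \citet{jogdeo} used it to obtain associated absolute values for independent symmetric unimodal variables under an additive perturbation. This is the closest precedent for the proof of Theorem~\ref{thm:main}. Applying a Gaussian inequality conditionally on the scales, and then using their association, is the method of \citet{ent}; see also \citet{sellke}. Theorem~\ref{thm:inputs} carries such inequalities through nonlinear layers whose weights are shared by all inputs.

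\appendix
\section{Bayesian neural network properties}\label{app}

We use the following published facts. Monotonicity of a function of several variables is always coordinatewise.
\begin{enumerate}
\item[(F1)] A single real variable is associated. A union of independent associated families is associated. Non-decreasing functions of an associated vector are associated \citep{epw}. By induction, an associated $X$ satisfies $\E\prod_af_a(X)\ge\prod_a\E f_a(X)$ for bounded non-negative $f_a$ that are all non-decreasing or all non-increasing.
\item[(F2)] A Gaussian vector with non-negative covariances is associated \citep{pitt}.
\item[(F3)] A centered Gaussian vector satisfies $\PP(|G_a|\le t_a\text{ for all }a)\ge\prod_a\PP(|G_a|\le t_a)$ \citep{sidak}. Integrating over level sets gives $\E\prod_af_a(|G_a|)\ge\prod_a\E f_a(|G_a|)$ for bounded, non-negative, non-increasing $f_a$.
\item[(F4)] Symmetric unimodal laws are closed under convolution and weak limits. They are the scale mixtures of the uniform law on $[-1,1]$ \citep[Chapter~1]{dj}. In particular, their kurtosis is at least $9/5$.
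\end{enumerate}

\subsection{Dependence}

Put $I_z=[z,\infty)$ for $z>0$ and $I_z=(|z|,\infty)$ for $z\le0$.

\begin{lemma}\label{lem:peak}
Let $V_0,\dots,V_n$ be independent and symmetric unimodal. For every $z$, the map $c\mapsto\PP(|\sum_ic_iV_i|\in I_z)$ is non-decreasing on $[0,\infty)^{n+1}$. It is strictly increasing in $c_i$ if $z\ne0$ and $V_i$ has unbounded support.
\end{lemma}

\begin{proof}
By (F4), $S=\sum_{i'\ne i}c_{i'}V_{i'}$ is symmetric unimodal. For $t\ge0$, the function $v\mapsto\PP(|S+v|\le t)$ is even. It is also non-increasing on $[0,\infty)$: the atom contributes a multiple of $\I[v\le t]$, and the density $p$ contributes a term with derivative $p(t+v)-p(|t-v|)\le0$ almost everywhere. Taking complements, and a limit $t\uparrow z$ if $z>0$, shows that $q(v)=\PP(|S+v|\in I_z)$ is even and non-decreasing on $[0,\infty)$. The probability in the statement equals $\E q(c_i|V_i|)$, which proves the first claim.

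Let $z\ne0$. Then $q(v)<1$ for $0\le v<|z|$, because $S$ charges every neighborhood of $0$. Also $q(v)\to1$ as $v\to\infty$. For $0\le c<c'$, we claim that $q(cv)<q(c'v)$ on a set of $v>0$ of positive Lebesgue measure. This is clear for $c=0$. If it failed for some $c>0$, iteration would give $q(v)=q((c'/c)^rv)\to1$ as $r\to\infty$ for almost every $v>0$, a contradiction. If $V_i$ has unbounded support, its density part is positive on $(0,\infty)$. Hence $\E q(c|V_i|)<\E q(c'|V_i|)$.
\end{proof}

\begin{lemma}\label{lem:sign}
Suppose that $g$ and $\tilde g$ are independent and symmetric conditionally on some $\sigma$-field. Then
\[
s(z_1)s(z_2)\Delta^{(\ell)}(z_1,z_2)=\Cov\bigl(\I[g\in I_{z_1}],\I[\tilde g\in I_{z_2}]\bigr)=\tfrac14\Cov\bigl(\I[|g|\in I_{z_1}],\I[|\tilde g|\in I_{z_2}]\bigr).
\]
\end{lemma}

\begin{proof}
The four pairs $(\pm g,\pm\tilde g)$ have the same law. The first equality follows because $\I[g\ge z]$ equals $\I[g\in I_z]$ for $z>0$ and $1-\I[-g\in I_z]$ for $z\le0$. The second follows from $\I[|g|\in I_z]=\I[g\in I_z]+\I[-g\in I_z]$.
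\end{proof}

For $u\in(0,1)$ and a non-negative vector $c$, define the quantile function
\[
Q_j^{(\ell)}(u;c)=\inf\Bigl\{t\ge0:\PP\Bigl(\Bigl|\sum_ic_iV_{ij}^{(\ell)}\Bigr|\le t\Bigr)\ge u\Bigr\}.
\]
It is Borel and non-decreasing in $u$. By Lemma~\ref{lem:peak}, it is non-decreasing in $c$. Let $U_j^{(\ell)}$ be uniform on $(0,1)$ and $B_j^{(\ell)}$ uniform on $\{0,1\}$, independent of each other and of everything else.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We construct a copy of the magnitudes that is a non-decreasing function of an associated vector. If $k=0$, start from $y_i^{(0)}=|x_i|$. If $k\ge1$, let $R=(h^{(k-1)\top}\Sigma h^{(k-1)})^{1/2}$, take the $\xi_j$ independent of each other and of everything else, and start from
\[
r_j^{(k)}=R\,|\xi_j|,\qquad y_j^{(k)}=\phi_{B_j^{(k)}}\bigl(r_j^{(k)}\bigr).
\]
Set $y_0^{(\ell)}=1$ for every $\ell$. For $\ell>k$, define
\begin{equation}\label{eq:rep}
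r_j^{(\ell)}=Q_j^{(\ell)}\Bigl(U_j^{(\ell)};\bigl(\tau_{ij}^{(\ell)}y_i^{(\ell-1)}\bigr)_i\Bigr),\qquad
y_j^{(\ell)}=\phi_{B_j^{(\ell)}}\bigl(r_j^{(\ell)}\bigr).
\end{equation}

We check that $(\tau,r,y)$ has the law of $(\tau,|g|,|h|)$, jointly over the layers $\ell\ge\max(k,1)$. If $G$ is symmetric and $B$ is an independent fair bit, then $(|G|,|\phi(G)|)$ has the law of $(|G|,\phi_B(|G|))$. For $k\ge1$, the $g_j^{(k)}$ are independent with the laws of $R\xi_j$, given $\tau$ and the earlier layers. This settles layer $k$. For $\ell>k$, condition again on $\tau$ and the earlier layers. The $g_j^{(\ell)}$ are then independent and symmetric. Since the $V_{ij}^{(\ell)}$ are independent and symmetric, each $g_j^{(\ell)}$ has the conditional law of $\sum_i\tau_{ij}^{(\ell)}|h_i^{(\ell-1)}|V_{ij}^{(\ell)}$. So~\eqref{eq:rep} has the correct transition law, and the claim follows by induction.

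Under~\eqref{eq:M}, $\phi_b(t)$ is non-decreasing in $(b,t)\in\{0,1\}\times[0,\infty)$. Products of non-negative non-decreasing functions are non-decreasing. By induction on $\ell$, all $r_j^{(\ell)}$ and $y_j^{(\ell)}$ are therefore non-decreasing functions of $(R,|\xi|,\tau,U,B)$, where $R$ and $\xi$ are omitted if $k=0$. This vector is associated by (F1), and hence so is $(r,y)$. If $k=L$, then $r^{(L)}$ is a non-decreasing function of $(R,|\xi|)$ for any $\phi$.

(ii) Apply (i) to the last covariance in Lemma~\ref{lem:sign}.

(iii) By conditional independence, that covariance equals $\Cov(P_1(y^{(\ell-1)}),P_2(y^{(\ell-1)}))$, where $P_1$ and $P_2$ are the conditional probabilities of $\{|g|\in I_{z_1}\}$ and $\{|\tilde g|\in I_{z_2}\}$. By Lemma~\ref{lem:peak}, both are non-decreasing, and both are strictly increasing in $y_1^{(\ell-1)}$. Write $U_*=U_1^{(\ell-1)}$. The conditional covariance given $U_*$ is non-negative by (F1). So the covariance is at least $\Cov(\pi_1(U_*),\pi_2(U_*))$, where $\pi_a(u)=\E[P_a(y^{(\ell-1)})\mid U_*=u]$ is non-decreasing.

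Let $A_\ell$ be the event that $B_1^{(\ell-1)}=1$ and $y_i^{(\ell-2)}>0$ for some $i\ge1$. It does not depend on $U_*$. On $A_\ell$, unbounded support gives $r_1^{(\ell-1)}\to\infty$ as $U_*\to1$, and $y_1^{(\ell-1)}=\phi_1(r_1^{(\ell-1)})$ with $\phi_1$ strictly increasing. In particular, $\PP(A_\ell)>0$ implies $\PP(A_{\ell+1})>0$. Since $x\ne0$, we have $\PP(A_2)=1/2$, so all these events have positive probability. On $A_\ell$, the value of $P_a$ at any $U_*=u$ is strictly below its limit as $U_*\to1$. Hence $\pi_a(u)<\pi_a(1-)$ for every $u$, and $\pi_a(U_*)$ is not almost surely constant. Two non-constant non-decreasing functions of $U_*$ have strictly positive covariance.
\end{proof}

\subsection{Several inputs}

\begin{proof}[Proof of Theorem~\ref{thm:inputs}]
Let $\mathcal F_\ell$ be generated by $\tau$ and $V^{(1)},\dots,V^{(\ell)}$, so that $\mathcal F_0=\sigma(\tau)$. Set $M_a^{(\ell)}=\E[F_a(T(x^a))\mid\mathcal F_\ell]$. Write $T^{(\ell)}(x)$ for the part of $T(x)$ in layer $\ell$. In both cases, $|h_j^{(\ell)}(x)|=\phi_1(T_j^{(\ell)}(x))$ and $\phi_1$ is non-decreasing on $[0,\infty)$.

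\emph{Step 1: $M_a^{(\ell)}$ is a non-negative, non-increasing function of $(\tau,T^{(1)}(x^a),\dots,T^{(\ell)}(x^a))$.}
This is true for $\ell=L$. Assume it for some $\ell\ge1$. As in the previous proof, the conditional law of $T^{(\ell)}(x^a)$ given $\mathcal F_{\ell-1}$ is that of $(r_j)_j$ under (E), and that of $(B_j^{(\ell)}r_j)_j$ under (R), where
\[
r_j=Q_j^{(\ell)}\Bigl(U_j^{(\ell)};\bigl(\tau_{ij}^{(\ell)}|h_i^{(\ell-1)}(x^a)|\bigr)_i\Bigr).
\]
For fixed $U$ and $B$, these vectors are non-decreasing in $\tau$ and, if $\ell\ge2$, in $T^{(\ell-1)}(x^a)$. Substituting them and integrating over $U$ and $B$ proves the claim for $\ell-1$. This step involves only one input, so the correlations between inputs do not enter.

\emph{Step 2: for $1\le\ell\le L$,}
\begin{equation}\label{eq:sub}
\E\Bigl[\prod_aM_a^{(\ell)}\Bigm|\mathcal F_{\ell-1}\Bigr]\ge\prod_aM_a^{(\ell-1)}.
\end{equation}
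Condition on $\mathcal F_{\ell-1}$. Under (R), the $g_j^{(\ell)}(x^a)$ are linear forms with non-negative coefficients in the independent variables $V_{ij}^{(\ell)}$. They are thus associated, jointly in $(j,a)$. The only exception is $\ell=1$ in the Gaussian alternative, where association follows from (F2). By Step~1, each $M_a^{(\ell)}$ is a non-increasing function of these variables. So (F1) gives~\eqref{eq:sub}.

Under (E), the vectors $G_j=(g_j^{(\ell)}(x^a))_{a\le m}$ are independent and centered Gaussian. By Step~1, $M_a^{(\ell)}=f_a(|G_{1a}|,\dots,|G_{H_\ell a}|)$ with $f_a$ non-negative and non-increasing. Integrating over $G_1$ alone, (F3) gives $\E_{G_1}\prod_af_a\ge\prod_a\E_{G_1}f_a$. Each new factor is a non-negative, non-increasing function of $|G_{2a}|,\dots,|G_{H_\ell a}|$. Repeating the argument for $G_2,\dots,G_{H_\ell}$ gives~\eqref{eq:sub}.

\emph{Step 3: conclusion.} The $M_a^{(0)}$ are non-increasing functions of the associated vector $\tau$. By~\eqref{eq:sub} and (F1),
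\[
\E\prod_aM_a^{(L)}\ge\E\prod_aM_a^{(0)}\ge\prod_a\E M_a^{(0)},
\]
which is~\eqref{eq:prod}. Under (R) we used only association, so the same proof applies to non-decreasing $F_a$.

For $j\ne j'$, the variables $g_j^{(\ell)}(x^a)$ and $g_{j'}^{(\ell)}(x^b)$ are independent and symmetric given $\mathcal F_{\ell-1}$. Apply~\eqref{eq:prod} to $\I[T_j^{(\ell)}(x^a)\notin I_{z_1}]$ and $\I[T_{j'}^{(\ell)}(x^b)\notin I_{z_2}]$. The first covariance in Lemma~\ref{lem:sign} is then non-negative under (R), and the second under (E). This is the sign rule.
\end{proof}

\subsection{Characterizations}

Let $\mathcal V$ be the set of smooth functions $f$ such that $f'$ has compact support and $zf'(z)\ge0$ for all $z$. By~\eqref{eq:hoef}, the sign rule implies
\begin{equation}\label{eq:test}
\Cov(f(g),\tilde f(\tilde g))\ge0\qquad\text{for all }f,\tilde f\in\mathcal V.
\end{equation}
These functions are bounded and continuous, so~\eqref{eq:test} is preserved under weak limits of $(g,\tilde g)$.

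\begin{lemma}\label{lem:sym}
If $\E[be^{-tb^2}]=0$ for every $t>0$, then $b$ is symmetric.
\end{lemma}

\begin{proof}
The two finite measures $A\mapsto\E[|b|e^{-b^2}\I[\pm b>0,\,b^2\in A]]$ on $(0,\infty)$ have the same Laplace transform, so they are equal. Dividing by the positive weight $\sqrt v\,e^{-v}$ gives $\PP(b>0,b^2\in A)=\PP(b<0,b^2\in A)$.
\end{proof}

\begin{lemma}\label{lem:wide}
Let $b,\tilde b$ have a common law. Let $V_i,\tilde V_i$, $i\ge1$, have a common centered law with variance one. Let $Y_i$, $i\ge1$, have a common law with $0<\Var(Y_1^2)<\infty$. Assume that all these variables are independent, and put
\[
g_n=b+\frac{\gamma}{\sqrt n}\sum_{i=1}^nV_iY_i,\qquad
\tilde g_n=\tilde b+\frac{\gamma}{\sqrt n}\sum_{i=1}^n\tilde V_iY_i .
\]
If, for every $\gamma>0$, the pair $(g_n,\tilde g_n)$ satisfies~\eqref{eq:test} for infinitely many $n$, then $b$ is symmetric unimodal.
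\end{lemma}

\begin{proof}
Let $\sigma^2=\gamma^2\E Y_1^2$ and $J(f)=\E f''(b+\sigma Z)$. We first show that, for $f,\tilde f\in\mathcal V$,
\begin{equation}\label{eq:limit}
n\Cov(f(g_n),\tilde f(\tilde g_n))\longrightarrow\tfrac14\gamma^4\Var(Y_1^2)\,J(f)J(\tilde f).
\end{equation}
Let $g_{n,i}$ be $g_n$ without its $i$-th summand, and put $\delta_{n,i}=\E[f(g_n)-f(g_{n,i})\mid Y]$. Since $\E V_i=0$, Taylor's formula gives
\[
n\delta_{n,i}=\gamma^2Y_i^2\int_0^1(1-t)\,\E\bigl[V_i^2f''(g_{n,i}+t\gamma n^{-1/2}V_iY_i)\bigm|Y\bigr]\dd t .
\]
Almost surely, $n^{-1}\sum_{i\le n}Y_i^2\to\E Y_1^2$ and $n^{-1}\max_{i\le n}Y_i^2\to0$. By Lindeberg's theorem, the conditional law of $g_{n,1}$ given $Y$ tends to that of $b+\sigma Z$. The function $f''$ is bounded and uniformly continuous, and $V_1$ is independent of $(g_{n,1},Y)$. Hence $n\delta_{n,1}\to\frac12\gamma^2J(f)Y_1^2$ almost surely. The convergence also holds in $L^2$, because $|n\delta_{n,1}|\le\gamma^2\|f''\|_\infty Y_1^2$. By exchangeability, the $L^2$ norm of $n\delta_{n,i}-\frac12\gamma^2J(f)Y_i^2$ is the same for all $i\le n$.

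Consider the martingale differences $d_{n,i}=\E[f(g_n)\mid Y_{\le i}]-\E[f(g_n)\mid Y_{<i}]$. As $g_{n,i}$ does not involve $Y_i$, we have $d_{n,i}=\E[\delta_{n,i}\mid Y_{\le i}]-\E[\delta_{n,i}\mid Y_{<i}]$. Therefore
\[
\max_{i\le n}\bigl\|nd_{n,i}-\tfrac12\gamma^2J(f)(Y_i^2-\E Y_1^2)\bigr\|_{L^2}\to0 .
\]
The same holds for the differences $\tilde d_{n,i}$ of $\tilde f(\tilde g_n)$. Since $g_n$ and $\tilde g_n$ are independent given $Y$, the covariance in~\eqref{eq:limit} equals $\sum_i\E[d_{n,i}\tilde d_{n,i}]$. This proves~\eqref{eq:limit}.

The hypothesis now gives $J(f)J(\tilde f)\ge0$ on $\mathcal V$, for every $\sigma>0$. Let $p_\sigma$ be the smooth density of $b+\sigma Z$, so that $J(f)=-\int f'p_\sigma'$. Being positive and integrable, $p_\sigma$ has a negative derivative on some interval of $(0,\infty)$. So $J(\tilde f)>0$ for some $\tilde f\in\mathcal V$, and thus $J(f)\ge0$ for all $f\in\mathcal V$. It follows that $p_\sigma'\le0$ on $(0,\infty)$ and $p_\sigma'\ge0$ on $(-\infty,0)$.

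In particular $p_\sigma'(0)=0$, that is, $\E[be^{-b^2/(2\sigma^2)}]=0$ for every $\sigma>0$. By Lemma~\ref{lem:sym}, $b$ is symmetric. So $b+\sigma Z$ is symmetric unimodal. Let $\sigma\to0$ and use (F4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priors}]
Theorem~\ref{thm:main} shows that (a) implies (b) and (c). For the converses, fix $\mu\in\mathcal P$, and let $\nu\in\mathcal P$ be centered with variance one and a finite fourth moment. Let $X$ be the sum of two independent variables of law $\nu$. It takes both signs, and its support has at least three points. Hence $0<\Var(\phi(X)^2)<\infty$ for both ReLU and tanh.

Assume (b). Take $x=1$ and $H_1=n$, with first-layer weights and biases of law $\nu$. In the second layer, take biases of law $\mu$ and weights of law $\nu$ scaled by $\gamma/\sqrt n$. Lemma~\ref{lem:wide} shows that $\mu$ is symmetric unimodal.

Assume (c), and take $x=(1,1)$. The first layer can produce independent copies of $\tanh(X)$, which we call ordinary units. It can also produce copies of $\tanh(\lambda X)$, which converge to $S=\operatorname{sign}(X)$ as $\lambda\to\infty$. We call the limits saturated units. Property~\eqref{eq:test} survives this limit. Below, outgoing weights have law $\mu$ for saturated units, and law $\nu$ scaled by $\gamma/\sqrt n$ for ordinary units. Absent connections have weight zero.

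First, connect one saturated unit to both $g$ and $\tilde g$, and give each of $g,\tilde g$ its own $n$ ordinary units. Letting $n\to\infty$ shows that, for every $\sigma>0$, the pair
\[
(G,\tilde G)=(WS+\sigma Z,\ \tilde WS+\sigma\tilde Z),\qquad W,\tilde W\sim\mu,
\]
satisfies~\eqref{eq:test}. The indicators of $(0,\infty)$ and $(-\infty,0)$ are bounded pointwise limits of functions in $\mathcal V$. With $\pi(v)=\E\Phi(vW/\sigma)$, this gives
\[
0\le\Cov(\I[G>0],\I[\tilde G<0])=-\Var\pi(S).
\]
So $\pi(1)=\pi(-1)$, that is, $\E\Phi(tW)=1/2$ for every $t>0$. We may differentiate in $t$, since $w\Phi'(tw)$ is bounded when $t$ stays away from $0$. Lemma~\ref{lem:sym} then shows that $\mu$ is symmetric.

Second, give each of $g,\tilde g$ its own saturated unit, and let them share $n$ ordinary units. By Lemma~\ref{lem:wide}, $b=WS$ is symmetric unimodal. As $\mu$ is symmetric, the law of $b$ is $q\mu+(1-q)\delta_0$ with $q=\PP(S\ne0)>0$. Hence $\mu$ is symmetric unimodal.
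\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:act}]
Sufficiency is part of Theorem~\ref{thm:main}. For necessity we use two layers of width one. If $|\phi|$ is constant, then~\eqref{eq:M} holds. Otherwise, let $g^{(1)}$ be uniform on a symmetric interval on which $|\phi|$ is not constant. Then $Y=h^{(1)}$ is bounded and $\Var(Y^2)>0$.

Let $\eta\ge0$ be a non-zero smooth function with compact support in $(0,\infty)$. Normalize it so that $p(t)=\int_{|t|}^\infty\eta$ is a density. This density is smooth and symmetric unimodal. Take $g^{(2)}=b+\varepsilon ZY$, where $b$ has density $p$. Let $\chi$ be bounded, continuous and non-decreasing, and put $\psi=\chi\circ|\phi|$. The function $\Psi(v)=\int\psi(t)p(t-v)\dd t$ has bounded derivatives of all orders. Association and Taylor's formula give
\[
0\le\Cov\bigl(Y^2,\chi(|h^{(2)}|)\bigr)=\Cov\bigl(Y^2,\Psi(\varepsilon ZY)\bigr)=\tfrac12\varepsilon^2\Psi''(0)\Var(Y^2)+O(\varepsilon^3).
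\]
Letting $\varepsilon\to0$, we obtain
\[
0\le\Psi''(0)=-\int_0^\infty\bigl(\psi(t)+\psi(-t)\bigr)\eta'(t)\dd t .
\]
Since $\eta$ is arbitrary, the continuous function $\psi(t)+\psi(-t)=\chi(\phi_0(t))+\chi(\phi_1(t))$ has a non-negative distributional derivative on $(0,\infty)$. It is therefore non-decreasing on $[0,\infty)$.

Let $\chi$ tend pointwise to the indicator of $(y,\infty)$. Then $N_y(t)=\I[\phi_0(t)>y]+\I[\phi_1(t)>y]$ is non-decreasing in $t$ for every $y$. Now $\phi_1(t)>y$ exactly when $N_y(t)\ge1$, and $\phi_0(t)>y$ exactly when $N_y(t)=2$. This proves~\eqref{eq:M}.
\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sidak}]
Under (E), apply~\eqref{eq:prod} with $F_a=\I[T_j^{(L)}\le t_a]$. Under (R), replace $T^{(L)}(x)$ by $(|g_j^{(L)}(x)|)_j$ and take the same $F_a$. In Steps 1 and 2 of the proof of Theorem~\ref{thm:inputs}, use the argument for (E) at layer $L$ and the argument for (R) at the other layers. The former needs only that $V^{(L)}$ is Gaussian and, if $L\ge2$, that $|h^{(L-1)}|$ is a non-decreasing function of $T^{(L-1)}$.
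\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
For two distinct units of layer $\ell$, let $\alpha_\ell=\E g^4$ and $\beta_\ell=\E[g^2\tilde g^2]$. By Theorem~\ref{thm:main} and~\eqref{eq:squares}, $\beta_\ell=1+4D_\ell$. Sign symmetry gives $\E h^2=1/2$, $\E h^4=\alpha_\ell/2$ and $\E[h^2\tilde h^2]=\beta_\ell/4$. The weights of layer $\ell+1$ thus have variance $2/H_\ell$. Expanding the moments yields
\begin{equation}\label{eq:rec}
\alpha_{\ell+1}=\kappa\,\frac{2\alpha_\ell}{H_\ell}+3\Bigl(1-\frac1{H_\ell}\Bigr)\beta_\ell,\qquad
\beta_{\ell+1}=\frac{2\alpha_\ell}{H_\ell}+\Bigl(1-\frac1{H_\ell}\Bigr)\beta_\ell .
\end{equation}
The initial values are $\beta_1=1$ and $\alpha_1=\kappa\theta+3(1-\theta)$, where $\theta=\sum_ix_i^4/\|x\|_2^4$. So every ratio $\alpha_\ell/\beta_\ell$ is a convex combination of $\kappa$ and $3$. Both the bounds and the strict growth in $\ell$ follow from
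\[
\frac{\beta_{\ell+1}}{\beta_\ell}=1+\frac{2\alpha_\ell/\beta_\ell-1}{H_\ell}.
\]
As functions of $1/H_\ell$, the right-hand sides of~\eqref{eq:rec} have slopes $2\kappa\alpha_\ell-3\beta_\ell$ and $2\alpha_\ell-\beta_\ell$. Both are positive, since $\alpha_\ell\ge\beta_\ell$ and $\kappa\ge9/5$ by (F4). The later steps of the recursion are linear maps with positive coefficients. Hence every $\beta_{\ell'}$ with $\ell'>\ell$ is strictly decreasing in $H_\ell$.
\end{proof}

\end{document}
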